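# Dense Hopfield networks learn from their own pattern interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern interference in dense Hopfield networks is normally treated as noise. We show that, when a $p$-body student is trained on the examples of a paramagnetic $2$-body teacher, the variance of the interference is enough to learn from. For odd $p$, the couplings of the student have mean zero. We compute its exact free entropy and find a retrieval phase nonetheless. For weak interference and every $p\ge3$, we then prove that the paramagnetic phase loses its stability on the line $T^*=2+2p\beta^2\alpha$. Beyond this line, a randomly initialized student of any even order recovers the teacher pattern exactly from $N^{1+\delta}$ examples. The hard phase of the mismatched model therefore has a sharp boundary.

## 1 Introduction

Dense Hopfield networks store patterns in $p$-body Hebbian couplings [1, 2]. Their analysis usually splits the couplings into a mean, which carries the signal, and fluctuations, known as pattern interference. Thériault and Tantari [3] extended the teacher-student setting of [4] to these networks. In particular, they studied a student of even order $p$ that learns from a $2$-body teacher, and they found that retrieval takes place in a hard phase.

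We ask what the interference itself knows about the teacher. For odd $p$ the question cannot be avoided, because the mean coupling is exactly zero. For even $p$, its answer decides whether the hard phase is always hard.

The closest rigorous work on the statics concerns i.i.d. memories [5], whose interference has no preferred direction. The closest dynamical results concern single-index models and tensor PCA. With a signal of degree $p$, online gradient descent needs about $N^{p-1}$ samples [6], and averaged Langevin or Glauber dynamics reach the scale corresponding to $N^{p/2}$ samples [7, 8]. In supervised learning, reusing samples can beat these exponents by implicitly transforming the labels [9], and full-batch descent is known to improve on one-pass descent for quadratic links [10]. Our mechanism is related to sample reuse. However, our student has no labels and runs its unmodified thermal dynamics, and we obtain a sharp phase boundary.

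In Section 2, we review the results of [3] on mismatched orders. In Section 3, we define the model. In Section 4, we give the free entropy of odd students and locate the end of the hard phase. The proofs are in the Appendices.

## 2 Overview of Thériault and Tantari's results

For a $2$-body teacher and even $p\ge4$, the replica calculation of [3] gives two regimes of retrieval:

- a large-noise scaling with $M\sim N^{p-1}$ examples and $\beta^*\sim N^{2/p-1}$;
- a finite-noise scaling with $M\sim N^{p/2}$ examples and fixed $\beta^*$.

In both, the signal is a term proportional to $q^p$ that comes from the mean coupling, where $q$ is the teacher-student overlap. Such a term cannot destabilize $q=0$, so the paramagnetic fixed point is always locally stable. The interference is isotropic in the first scaling because $\beta^*\to0$, and it vanishes in the second. We study the regime that both leave out, where $\beta^*$ and the strength of the interference are finite together.

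## 3 Teacher-student setting

The teacher has a pattern $\xi^*\in\{\pm1\}^N$ and draws $M$ independent examples from

$$P(\sigma|\xi^*)\propto\exp\Big(\frac{2\beta^*}{N}\sum_{i<j}\xi_i^*\xi_j^*\sigma_i\sigma_j\Big),\qquad 0<\beta^*=\frac1{T^*}<\frac12 .$$

It is paramagnetic, so a typical example has overlap $O(N^{-1/2})$ with $\xi^*$. The student pattern $x\in\{\pm1\}^N$ has Hamiltonian

$$H[x|\sigma]=-\frac{p!}{N^{p-1}}\sum_{a=1}^M\sum_{i_1<\dots<i_p}\sigma^a_{i_1}\cdots\sigma^a_{i_p}\,x_{i_1}\cdots x_{i_p},\qquad p\ge3,$$

inverse temperature $\beta=1/T$ and partition function $\mathcal Z$. We set

$$q=\frac{\xi^*\cdot x}{N},\qquad \alpha=\frac{Mp!}{N^{p-1}},\qquad b^2=\beta^2\alpha,\qquad \theta=\frac{2\beta^*}{1-2\beta^*}.$$

The parameter $b$ measures the interference. We keep $b$ and $\theta$ fixed as $N\to\infty$. The student follows the heat-bath dynamics of [3], with each spin resampled at rate one.

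The mechanism is as follows. At small $q$, the variance of $\beta H[x|\sigma]$ is about $Nb^2(1+p\theta q^2)$. A weakly disordered system gains half of this variance in free entropy, while the overlap costs $Nq^2/2$ in entropy. The gain wins when

$$pb^2\theta>1,\qquad\text{that is,}\qquad T^*<2+2p\beta^2\alpha. \tag{1}$$

## 4 Results and Discussion

### 4.1 Retrieval at odd interaction order

Let $I(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)$. The critical temperature of a $p$-body network with one pattern is $T_{\rm crit}=\max_{0<r\le1}r^p/I(r)$.

For a polynomial $\zeta$ with nonnegative coefficients, let $X$ be the centered Gaussian process with covariance $N\zeta(x\cdot y/N)$. The limit

$$\mathcal P(\zeta,h)=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_x e^{X(x)+h\sum_ix_i}$$

exists and is given by the Parisi formula [11]. Define

$$\zeta_s(R)=\frac1\pi\int_0^\pi(R+s+s\cos\phi)^p\,d\phi,\qquad \Phi(q)=\inf_h\big\{\mathcal P(b^2\zeta_{\theta q^2},h)-hq\big\}.$$

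**Theorem 1.** *Let $p$ be odd, and fix $\alpha>0$ and $T>T_{\rm crit}$. Then $N^{-1}\log\mathcal Z\to\max_{|q|\le1}\Phi(q)$ in probability, and the overlap of the student concentrates on the maximizers of $\Phi$. Moreover:*

1. *Suppose $b^2\le1/2$. There are $c_p,C_p>0$ such that $0$ is the only maximizer if $b^2\theta(1+\theta)^{p-2}\le c_p$, and $0$ is not a maximizer if $b^2\theta^{p-1}\ge C_p$.*
2. *For any $b>0$, as $\theta\to\infty$ the maximizers tend to $\pm q_p$. Here $q_p=\operatorname{erf}(t/\sqrt2)$, and $t>0$ solves $t\operatorname{erf}(t/\sqrt2)=(p-1)\sqrt{2/\pi}\,e^{-t^2/2}$.*

An odd student thus learns from couplings whose mean contains no information. Its accuracy saturates strictly below one, at $q_3\approx0.74$ for $p=3$. Intuitively, it needs many configurations near $\xi^*$ among which to find a favorable fluctuation.

### 4.2 End of the hard phase

Fix $\delta\in(0,1)$ and put $L=N^{\delta/(20p)}$. Let $\mathcal N$ be the set of $x$ with $|\xi^*\cdot x|\le L\sqrt N$ and $|\sigma^a\cdot x|\le L\sqrt N$ for all $a$. We call the Gibbs distribution conditioned on $\mathcal N$ the *paramagnetic state*.

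**Theorem 2.** *Let $p\ge3$ and $N^{1+\delta}\le M=O(N^{p-1})$. If $p$ is odd, assume also $M\ge N^{3/2}$. There is $b_0=b_0(p,\delta)>0$ such that, for $0<b\le b_0$ and $0<\beta^*<1/2$, the following hold for some $c>0$ with probability tending to one.*

1. *Suppose $pb^2\theta>1$. Start the student from a uniformly random pattern, from any pattern independent of the examples given $\xi^*$, or from the paramagnetic state.*
   - *If $p$ is even, then $x_t=\pm\xi^*$ for all $N^{\delta/2}\le t\le e^{N^c}$.*
   - *If $p$ is odd, then $|q(x_t)|\ge c$ for some $t\le N^{\delta/2}$.*
2. *Suppose $pb^2\theta<1$. If $p$ is even, assume also $M\le N^{p-1-\delta}$. Started from the paramagnetic state, the student stays in $\mathcal N$ up to time $e^{N^c}$.*

For odd $p$, $T>T_{\rm crit}$ and large $\theta$, the two theorems give three phases as $b^2$ grows. The student is paramagnetic up to $b^2$ of order $\theta^{1-p}$. It then enters a hard phase, which ends exactly at $b^2=1/(p\theta)$. Beyond this point, it reaches a finite overlap in nearly constant time.

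For even $p$, the interference starts the retrieval and the mean coupling finishes it. The number of examples is optimal up to the factor $N^\delta$, since each example has relative entropy $O(1)$ with respect to the uniform distribution. It matches the scale of the $2$-body student [4], although $H$ contains no $2$-body term.

These results are consistent with the finite-noise phase diagram of [3] at fixed $T>0$, where $b\to0$. In that scaling, the transition (1) occurs at $T$ of order $N^{-(p-2)/4}$, which the diagram compresses onto its $T=0$ axis.

## 5 Conclusion

The pattern interference of a mismatched student carries the teacher pattern in its variance. This creates a retrieval phase at odd $p$ and ends the hard phase at every $p$.

Theorem 2 has three limitations. It requires $b\le b_0$, so the transition lies in a fixed window of teacher temperatures just above $2$. For odd $p$, it shows that a finite overlap is reached but not that it is kept. Its second part concerns the paramagnetic start only.

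## A Statistics of the examples

We choose the gauge $\xi^*=\mathbf 1$ and write $S=\sqrt Nq$, $R=x\cdot y/N$ and $u=\sigma\cdot x/\sqrt N$. With $\varepsilon=\beta N^{1-p/2}$,

$$-\beta H=\varepsilon\sum_aK(u_a),\qquad M\varepsilon^2p!=b^2N .$$

Here $K=K_p$ is defined by $K_0=1$, $K_1=u$ and $K_{k+1}=uK_k-k(1-\frac{k-1}N)K_{k-1}$. It is monic, has the parity of $p$, and its coefficients are within $O(1/N)$ of those of the Hermite polynomial $\mathrm{He}_p$.

Constants $C,c$ may depend on all fixed parameters, while $C_p$ depends only on $p$. We call a function *regular* if it and its derivatives up to order four are bounded by a polynomial independent of $N$.

By the Hubbard-Stratonovich transformation, the spins of an example are i.i.d. given their mean $\mu=\tanh(\sqrt{2\beta^*/N}\,\eta)$, where $\eta$ has density proportional to $e^{-\eta^2/2}\cosh^N(\sqrt{2\beta^*/N}\,\eta)$. The ratio of this density to the Gaussian density of variance $1/(1-2\beta^*)$ is at most $2$ and equals $1+O((1+\eta^4)/N)$. Four facts follow.

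- **(A1)** For a unit vector $v$, the sub-Gaussian norm of $\sigma\cdot v$ is at most an absolute constant times $1+\sqrt{\theta/N}\,|v\cdot\mathbf1|$.
- **(A2)** For regular $\Psi$, we have $\mathbb E\Psi(u(x),u(y))=\mathbb E\Psi(g_x,g_y)+O(1/N)$ uniformly in $x,y$. Here $g$ is centered Gaussian with covariance $R+\theta q_xq_y$.
- **(A3)** For regular $\Psi$, we have $\mathbb E[\sigma_i\Psi(u)]=O(N^{-1/2})$.
- **(A4)** $\mathbb EK(u)=\mathbb E[\mu^p]K(S)$. The moment $\mathbb E\mu^p$ is zero for odd $p$ and of order $N^{-p/2}$ for even $p$.

For (A2), condition on $\mu$ and replace each $\sigma_i-\mu$ by a standard Gaussian. Its first three moments are $0$, $1-\mu^2$ and $O(|\mu|)$, so each replacement costs $O(N^{-2})$ on average. Then replace $\sqrt N\mu$ by a Gaussian of variance $\theta$. For (A3), condition on $\mu$ and remove the term $i$ from $u$.

## B Free entropy of odd students

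We prove Theorem 1 using Lindeberg's method, as in [12], and a constrained magnetization, as in [13].

**No example condenses.** Condition every example on $|\mu|\le\log N/\sqrt N$. This excludes an event of superpolynomially small probability and preserves the sign symmetry.

Put $w=\varepsilon K(u)$. By Chernoff's bound, the value $|u|=\sqrt Nr$ has probability at most $2e^{-NI(r)+|u|\log N}$. Also, $|w|\le\beta Nr^p+C\le\beta T_{\rm crit}NI(r)+C$. Since $\beta T_{\rm crit}<1$ and $NI(r)\ge u^2/2$, the values $|u|\ge C\log N$ are negligible, and

$$\mathbb E|w|^ke^{|w|}\le C(\varepsilon\log^pN)^k,\qquad k=2,3. \tag{2}$$

**Gaussian replacement.** Any average $\langle\cdot\rangle$ over $x$ satisfies

$$\Big|\log\langle e^w\rangle-\langle w\rangle-\tfrac12\langle w^2\rangle+\tfrac12\langle w\rangle^2\Big|\le C\langle|w|^3e^{|w|}\rangle,\qquad(\log\langle e^w\rangle)^2\le C\langle w^2e^{|w|}\rangle .$$

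Each bound follows from Taylor's formula when its right side is small, and term by term otherwise.

Restrict $\mathcal Z$ to $q$ in an interval $\mathcal J$. The second bound, (2) and the Efron-Stein inequality give $\operatorname{Var}\log\mathcal Z_{\mathcal J}=o(N^2)$. Now replace the $M$ processes $w$, one at a time, by centered Gaussian processes with covariance $\varepsilon^2\mathbb E[\mathrm{He}_p(g_x)\mathrm{He}_p(g_y)]$. As $\mathbb Ew=0$, the first bound and (A2) show that $\mathbb E\log\mathcal Z_{\mathcal J}$ changes by $O(M\varepsilon^3\log^{3p}N+M\varepsilon^2/N)=o(N)$.

When $\theta q_x^2=\theta q_y^2=\theta q_xq_y=s$, the Hermite generating function gives

$$\mathbb E[\mathrm{He}_p(g_x)\mathrm{He}_p(g_y)]=p!\sum_k\frac{p!\,s^{2k}(R+s)^{p-2k}}{(p-2k)!\,k!^2\,4^k}=p!\,\zeta_s(R).$$

On a short interval around $q$, the total covariance is therefore $Nb^2\zeta_{\theta q^2}(R)$, up to $N$ times a multiple of the length of the interval. Gaussian interpolation bounds the effect of this error by the same order.

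**Constrained overlap.** The function $\mathcal P(\zeta,\cdot)$ is convex. It is also an infimum of Parisi functionals whose second derivatives in $h$ lie in $[0,1]$ [14], so it is differentiable. By the Gärtner-Ellis theorem, the free entropy of the $\zeta$ model restricted to an interval is the supremum over that interval of $\inf_h\{\mathcal P(\zeta,h)-hq\}$. Partitioning $\mathcal J$ finely gives $N^{-1}\log\mathcal Z_{\mathcal J}\to\sup_{\mathcal J}\Phi$. This proves the limit and the concentration.

**Maximizers.** For $b^2\le1/2$, the second moment method gives $\Phi(0)=\log2+b^2/2$. Discarding the constant term of $\zeta_s$ and taking the annealed bound,

$$\Phi(q)\le\log2-I(q)+\tfrac{b^2}2\big(\zeta_s(1)-\zeta_s(0)\big)\le\Phi(0)-\tfrac{q^2}2+C_pb^2\theta(1+\theta)^{p-2}q^2 .$$

The linear term of $\zeta_s$ is a random field with variance proportional to $b^2s^{p-1}$. At overlap $|q|=\operatorname{erf}(t/\sqrt2)$, a unit Gaussian field has maximal energy $\sqrt{2/\pi}\,e^{-t^2/2}$ per spin. The higher terms have variance at most $C_pNb^2(1+\theta)^{p-2}$. Hence, for some $c'_p>0$,

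$$0\le\Phi(q)-c'_pb\,\theta^{(p-1)/2}|q|^{p-1}e^{-t^2/2}\le\log2+C_pb(1+\theta)^{(p-2)/2},$$

where the lower bound is Jensen's inequality. These two displays give parts 1 and 2. ∎

## C Truncated Hamiltonian

From here on, we assume the hypotheses of Theorem 2, so that $\varepsilon\le N^{-\delta/2}$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define

$$\psi(u)=K(u)\chi(u/L),\qquad G=\varepsilon\sum_a\psi(u_a),\qquad G_0=G-\mathbb EG,\qquad F=\chi(2\sqrt\theta q)\,G_0 .$$

By (A1) and (A4), $\mathbb EG=m(S)+O(e^{-cL^2})$ with $m=a_NK$. Here $a_N=0$ for odd $p$, and $a_N\asymp\sqrt\alpha$ for even $p$.

For a large constant $\kappa$, we introduce the probability measures

$$\pi_z(x)=\exp\Big(F(x)-\frac\kappa2(S-z)^2-U(z)\Big),\qquad z\in\mathbb R,$$

where $U(z)$ is the normalization. Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. The symbols $\nabla$ and $\nabla^2$ refer to these derivatives, and $\Pi$ is the projection onto $\mathbf1^\perp$.

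**Lemma 1.** *With probability tending to one, all $x$ satisfy $|G_0|\le CN$, $|\nabla G_0|\le C\sqrt N$ and $\|\nabla^2G_0\|\le C$. Moreover, $\|\Pi\nabla^2G_0\Pi\|\le C_pb$ whenever $\theta q^2\le1$, and $|\nabla G_0(\mathbf1)|_\infty\le\log N$.*

*Proof.* On functions of $u$, we have $\partial_i=\sigma_iD_1/\sqrt N-x_iD_2/N$, where $D_1,D_2$ are the centered difference quotients of step $2/\sqrt N$. For a unit vector $v$, each of $\psi$, $\sqrt N\,v\cdot\nabla\psi$ and $N\,v^{\mathsf T}\nabla^2\psi\,v$ is therefore a variable $X$ with

$$|X|\le C_p(1+|u|)^p(1+|\sigma\cdot v|)^2\,1_{|u|\le3L}.$$

By (A1), $\log\mathbb Ee^{s(X-\mathbb EX)}\le Cs^2$ for $|s|\le cL^{-p}$. Since $\sqrt{N/M}=o(L^{-p})$,

$$\mathbb P\Big(\Big|\sum_a(X_a-\mathbb EX_a)\Big|>r\sqrt M\Big)\le2e^{-cr^2}\qquad\text{for }r=O(\sqrt N). \tag{3}$$

The constant $c$ depends only on $p$ when $v\perp\mathbf1$ and $\theta q^2\le1$. Take a union bound over $x$ and a net of vectors $v$, and use $\varepsilon\sqrt M\le b\sqrt N$. The last claim is (3) with $v$ a coordinate vector. ∎

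**Lemma 2.** *For $b\le b_0(p,\delta)$ and large $\kappa$, on the event of Lemma 1, every $z$ and every distribution $\nu$ satisfy*

$$(\nu[S]-\pi_z[S])^2\le4\,\mathrm{KL}(\nu\|\pi_z), \tag{4}$$

$$\mathrm{KL}(\nu\|\pi_z)\le CN^{\delta/10}\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_i|x_{-i})\,\|\,\pi_z(x_i|x_{-i})\big). \tag{5}$$

The passage from a spectral gap to (5) is due to [15, 16]. Their Hessian criterion [15] does not allow our large negative eigenvalue, so we obtain the gap by the Bochner method of [17], used for the SK model in [18].

*Proof.* **Hessian.** Apply the product rule $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\partial_if\,\partial_ig$ twice to $F$. By Lemma 1, the cutoff adds a matrix of the form $(\mathbf1v^{\mathsf T}+v\mathbf1^{\mathsf T})/\sqrt N$ with $|v|\le C$, and an error of norm $O(N^{-1/2})$. The difference $\nabla^2G_0-\Pi\nabla^2G_0\Pi$ has the same form. Hence $A=\nabla^2\log\pi_z$ satisfies

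$$A=A_0+\frac{\mathbf1v^{\mathsf T}+v\mathbf1^{\mathsf T}}{\sqrt N}-\kappa\frac{\mathbf1\mathbf1^{\mathsf T}}N,\qquad\|A_0\|\le C_pb+o(1),\quad|v|\le C .$$

Thus $\lambda_{\max}(A)\le C_pb+C/\kappa+o(1)$. The matrix $A-A_0$ has entries $O(N^{-1/2})$ and bounded Frobenius norm. So the entrywise square satisfies $\|A\circ A\|\le2\|A_0\|^2+o(1)$, and $\max|A_{ij}|\le1$.

**Spectral gap.** Let $h_i=\partial_i\log\pi_z$, and let $c_i=e^{-x_ih_i}/(2\cosh h_i)$ be the flip rate. For a function $f$, put $d_i=c_i(f(x^i)-f(x))$, where $x^i$ is $x$ with spin $i$ flipped. The generator is $\mathcal Lf=\sum_id_i$ and the Dirichlet form is $\pi_z[|d|^2]$.

Fix all spins except $i$ and $j$. On the resulting square, $\pi_zc_ic_j$ is proportional to $e^{-A_{ij}x_ix_j}/(\cosh h_i\cosh h_j)$. Expanding in $A_{ij}$ shows that $\pi_zc_ic_je^{\rho_{ij}}$ is constant on the square for some

$$\rho_{ij}=A_{ij}s_is_j+O(A_{ij}^2),\qquad s_i=x_i+\tanh h_i .$$

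The sum of $(f(x^i)-f(x))(f(x^j)-f(x))$ over the four corners is the square of the mixed second difference of $f$. Hence $\pi_z[e^{\rho_{ij}}d_id_j]\ge0$. Subtracting these terms and using $|s_i|\le2$,

$$\pi_z[(\mathcal Lf)^2]\ge\pi_z\Big[|d|^2-\sum_{i\ne j}\big(A_{ij}s_is_jd_id_j+C_1A_{ij}^2|d_id_j|\big)\Big]\ge\frac1k\,\pi_z[|d|^2],$$

with $C_1$ absolute and $k=1+\delta/10$, once $b_0$ and $1/\kappa$ are small. The spectral gap is therefore at least $1/k$.

**Entropy.** The same bound holds after adding external fields or fixing spins. Testing it on linear functions gives $\operatorname{Cov}(x)\preceq k\operatorname{diag}(\operatorname{Var}x_i)$ for all these measures. In particular, $S$ has variance at most $2$ under every tilt, which gives (4).

The minimal relative entropy at a prescribed mean has Hessian $\operatorname{Cov}^{-1}$. Comparing Hessians shows that the relative entropies of the one-spin marginals sum to at most $k$ times the total relative entropy. Revealing a random one of $n$ free spins therefore keeps, on average, a fraction at least $1-k/n$ of the relative entropy. Since $\prod_{n=2}^N(1-k/n)\ge cN^{-k}$, we obtain (5). ∎

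## D Free entropy profile

Put $\gamma=pb^2\theta-1$ and $z_1=\kappa^{-3/4}\sqrt N$. In this Appendix, constants that multiply powers of $S$ or $z$ do not depend on $\kappa$.

**Lemma 3.** *For $b\le b_0$ and large $\kappa$, the difference $U(0)-\log\mathbb Ee^{U(0)}$ is bounded in probability. Moreover, there is a variable $\omega\ge1$, bounded in probability, such that*

$$|U'(z)-\gamma z|\le C\kappa^{-1/4}|z|+\omega\qquad\text{for }|z|\le z_1 .$$

*Proof.* **Annealed profile.** Write $F=\sum_aw_a$, where the $w_a(x)$ are i.i.d., centered and uniformly $o(1)$. Then $e^w=1+w+\varepsilon^2\Psi(u)$ with $\Psi$ regular.

Suppose $\theta q^2\le1/4$. By (A4), the centering of $\psi$ affects $\mathbb E\Psi$ by $O(q^4+N^{-2})$. Without it, $\Psi$ is independent of $x$ and converges, with its derivatives, to $\mathrm{He}_p^2/2$. For a standard Gaussian $g$,

$$\mathbb E\Psi(\sqrt{1+s}\,g)=\mathbb E\Psi(g)+\tfrac s2\,\mathbb E\Psi''(g)+O(s^2),\qquad\mathbb E\Psi''(g)\to p\cdot p! .$$

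By (A2), for a constant $c_N$,

$$\log\mathbb Ee^{F(x)}=c_N+\tfrac12\big(pb^2\theta+o(1)\big)S^2+O(1+S^4/N). \tag{6}$$

For larger $q$, this holds trivially because both sides are $O(N)$. The number of patterns with a given $S$ is $2^NN^{-1/2}\exp(-S^2/2+O(1+S^4/N))$.

Now sum over $S$ with the weight $e^{-\kappa(S-z)^2/2}$. On $|S|\le2|z|+1$, we have $S^4/N=O(1+z^4/N)$. Elsewhere $S^4/N\le S^2\le4(S-z)^2$, so the exponent is at most $C-\kappa(S-z)^2/4$, and these terms sum to $O(e^{-\kappa z^2/4})$. Therefore

$$\log\mathbb Ee^{U(z)}=c_N'+\tfrac12\big(\Gamma+o(1)\big)z^2+O(1+z^4/N),\qquad\Gamma=\frac{\kappa\gamma}{\kappa-\gamma}. \tag{7}$$

Let $\bar\pi\propto\mathbb Ee^{F}\,e^{-\kappa(S-z)^2/2}$ be the annealed measure. The same splitting gives $\log\bar\pi[e^{CS^4/N}]=O(1+z^4/N)$.

**Covariance of one example.** Let $f=e^w/\mathbb Ee^w$ and $c(x,y)=\operatorname{Cov}(f(x),f(y))$. This vanishes unless $\theta q_x^2,\theta q_y^2\le1$. In that case, (A2) and the Hermite expansion of the regular function $(f-1)/\varepsilon$ give

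$$c(x,y)\le\varepsilon^2\big(|a_xa_y\rho|+C_p\rho^2+C/N\big),\qquad|\rho|\le|R|+\theta|q_xq_y| .$$

Here $a_x$ is the first Hermite coefficient. It is zero for even $p$ by symmetry. For odd $p$, it is $O(q_x^2+\varepsilon+1/N)$, and $N\varepsilon^4\le1$ because $M\ge N^{3/2}$. Using $|a_xa_y\rho|\le\rho^2+a_x^4+a_y^4$, we get

$$Mc(x,y)\le B(x,y):=C_pb^2N(R-q_xq_y)^2+C\big(1+S_x^4/N+S_y^4/N\big).$$

The measure $\bar\pi$ is exchangeable. Given $S_x$ and $S_y$, Hoeffding's inequality for sampling without replacement shows that $\sqrt N(R-q_xq_y)$ is sub-Gaussian with an absolute constant. For small $b_0$, it follows that

$$E:=\log\bar\pi^{\otimes2}[e^{2B}]=O(1+z^4/N).$$

**Quenched profile.** We use a discrete form of quadratic replica coupling [19]. Let $Z_k=\bar\pi[f_1\cdots f_k]$, let $\langle\cdot\rangle_k$ be the associated Gibbs average, and put $\Delta_k=-\mathbb E\log Z_k$. For $t\ge1/2$, we have $-\log t\le1-t+(t-1)^2$. Together with Jensen's inequality, this gives

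$$M(\Delta_{k+1}-\Delta_k)\le\mathbb E\langle B\rangle_k\le\log\mathbb E\big[Z_k^2\langle e^B\rangle_k\big]+2\Delta_k\le E+2\Delta_k .$$

Hence $\Delta_M\le4E$. The variable $X(z)=U(z)-\log\mathbb Ee^{U(z)}=\log Z_M$ has $\mathbb Ee^X=1$, so $\mathbb E|X(z)|=O(1+z^4/N)$. At $z=0$, this is the first claim. The Efron-Stein inequality also gives $\operatorname{Var}X(z)\le CM\varepsilon^2L^{2p}\le CN^{1.1}$.

Consider the grid of points $\pm(1+h)^j$, $j\ge0$, up to $2z_1$, with $h=\kappa^{-5/4}$. On it, $z^4/N\le4\kappa^{-3/2}z^2$. Apply Markov's inequality at the points below $N^{1/3}$ and Chebyshev's inequality at the others. Summing the resulting probabilities and using (7), we find that, simultaneously on the grid,

$$|U(z)-c_N'-\Gamma z^2/2|\le C\kappa^{-3/2}z^2+\omega_0,$$

with $\omega_0$ bounded in probability. The function $U+\kappa z^2/2$ is convex, so its derivative lies between the slopes of neighboring secants. This gives $|U'(z)-\Gamma z|\le C(\kappa h+\kappa^{-3/2}/h)|z|+\omega$. Finally, $\Gamma=\gamma+O(1/\kappa)$. ∎

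**Lemma 4.** *Let $\Lambda=N^{\delta/8}$ and $Q(x)=\sum_i(\partial_iG_0)^2\,1_{|\partial_iG_0|>\Lambda}$. For some $c>0$, the average $\pi_0[e^{cQ}]$ is bounded in probability.*

*Proof.* Fix $x$ and tilt the law of the examples by $e^{F(x)}$. They remain i.i.d., each with density at most $2$, so (3) still holds after recentering. By (A3) and the formula for $\partial_i$, the tilted mean of $\partial_iG_0$ is $O(M\varepsilon^2/N)=O(1)$.

Suppose $r^2\le Q\le4r^2$ with $\Lambda\le r=O(\sqrt N)$. Then $\nabla G_0$ has norm at least $r$ on a set of at most $4r^2/\Lambda^2$ sites. A union bound over these sets and nets of their unit spheres costs a factor $(6N)^{4r^2/\Lambda^2}=e^{o(r^2)}$. By (3), the event has tilted probability at most $e^{-c'r^2}$.

Since $Q\le CN$ on the event $\Omega$ of Lemma 1, summing over dyadic $r$ gives $\mathbb E[e^{F+cQ}1_\Omega]\le C\,\mathbb Ee^F$. We conclude by Markov's inequality and the first claim of Lemma 3. ∎

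## E Escape from the paramagnetic phase

Assume $\gamma>0$, and take $\kappa$ so large that $C\kappa^{-1/4}\le\gamma/2$ in Lemma 3. We work on the event of Lemma 1 and where the variables of Lemmas 3 and 4 are bounded by a fixed constant. This constant can be sent to infinity after $N$.

We define a window $\mathcal W=\{|S|<S_1\}$.

- For odd $p$, take $S_1=z_1/3$.
- For even $p$, let $S_1$ be the largest solution of $m'(S_1/2)=B_0\sqrt N$. The constant $B_0$ is chosen in Appendix F and does not depend on $\kappa$. Then $S_1\to\infty$ and $S_1=o(\sqrt N)$.

Let $\mathcal E$ be the heat-bath Dirichlet form of the unnormalized measure $\pi^G=e^{G-U(0)}$.

**Lemma 5.** *If $f\ge0$ is supported on $\mathcal W$ and $\pi^G[f^2]=1$, then*

$$\pi^G\big[f^2(1+|\log f^2|)\big]\le CN^{\delta/4}\,\mathcal E(f).$$

The absolute value is essential, because it lets us use hypercontractivity in both directions. The proof uses a two-scale decomposition in the spirit of [20].

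*Proof.* **Step 1: the mean coupling as a mixture of fields.** We claim that there is a symmetric probability measure $\varrho$ on $[-C\sqrt N,C\sqrt N]$, with $C$ independent of $\kappa$, such that

$$\hat m(S):=\log\int e^{yS}\varrho(dy)=m(S)+O(1)\qquad\text{for }|S|\le S_1+1 .$$

For odd $p$, take $\varrho=\delta_0$. For even $p$, we follow an idea of [21]. Replace $m$ by its convex envelope, which changes it by $O(1)$. To each tangent line $\ell$, attach the interval where $m-\ell<1$. Choose a minimal subcover of $[-S_1-1,S_1+1]$, with lines $\ell_j$ ordered by their points of tangency $s_j$.

By minimality, $s_{j+2}$ is outside the interval of $\ell_j$. Hence $\ell_j\le\ell_{j+2}-1$ to the right of $s_{j+2}$, and symmetrically to the left. Summing geometric series gives $e^{-1}\le\sum_je^{\ell_j-m}\le7$. Symmetrizing and normalizing proves the claim.

The inequality of the lemma is stable under bounded changes of density on $\mathcal W$ and its neighbors. It thus suffices to prove it for $\pi=e^{F+\hat m-U(0)}$, whose Dirichlet form we again call $\mathcal E$.

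**Step 2: two scales.** Draw $x$ from $\nu=f^2\pi$. Then draw $Y$ from $e^{yS-\hat m(S)}\varrho(dy)$, and set

$$Z=S+Y/\kappa+g/\sqrt\kappa,$$

with $g$ an independent standard Gaussian. If $x$ were drawn from $\pi$ instead, completing the square shows that its law given $(Y,Z)$ would be $\pi_Z$. Define

$$J=\mathbb E\,\mathrm{KL}\big(\nu(\cdot|Y,Z)\,\|\,\pi_Z\big).$$

For large $\kappa$, we have $|Y|/\kappa\le z_1/3$. So $|Z|\le z_1$ except with exponentially small probability, and the exceptional event contributes $o(1)$ below.

**Step 3: instability forces $J$ to be large.** Let $\varphi(z)=\sinh(2\omega z)$ for $|z|\le4\omega/\gamma$, continued linearly as a $C^1$ function. By Lemma 3, $\operatorname{sign}(z)U'(z)\ge\gamma|z|/2-\omega$. Hence

$$\varphi'+\varphi U'\ge c(1+z^2)\quad\text{for }|z|\le z_1,\qquad|\varphi|\le C(1+|z|).$$

Since $\pi_z[S]=z+U'(z)/\kappa$, Gaussian integration by parts gives

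$$\kappa\,\mathbb E\big[\varphi(Z)(\pi_Z[S]-S)\big]=\mathbb E\big[(\varphi'+\varphi U')(Z)\big]+\mathbb E[Y\varphi(Z)].$$

The last term is nonnegative. Indeed, for $S\ge0$ and $y>0$, the value $y$ is at least as likely as $-y$, and the Gaussian average of $\varphi$ is odd and increasing. The case $S<0$ is symmetric.

By (4) and Cauchy-Schwarz, the left side is at most $C\sqrt{(1+\mathbb EZ^2)J}$. Therefore

$$1+\mathbb EZ^2\le CJ. \tag{8}$$

**Step 4: $J$ controls the left side of the lemma.** Let $V=\hat m+\kappa S^2/2\ge0$, so that $\pi=e^V\pi_0$. We have $\mathbb E[Z|x]=S+\hat m'(S)/\kappa$ and $0\le\hat m\le S\hat m'$. Hence $\mathbb ES^2\le\mathbb EZ^2$ and $\mathbb EV\le\kappa\,\mathbb EZ^2/2$.

Convexity of relative entropy and the bound $U(z)+\kappa z^2/2\ge U(0)-\omega|z|$ give

$$\mathrm{KL}(\nu\|\pi_0)\le J+\mathbb E\log\frac{\pi_Z(x)}{\pi_0(x)}\le J+\mathbb E\big[\kappa SZ+\omega|Z|\big]\le CJ. \tag{9}$$

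Since $f^2=e^{-V}\nu/\pi_0$, we obtain

$$\nu\big[1+|\log f^2|\big]\le2+\mathrm{KL}(\nu\|\pi_0)+\mathbb EV\le CJ .$$

**Step 5: the Dirichlet form controls $J$.** Apply (5) given $(Y,Z)$. The variables $(Y,Z)$ are generated from $x$ in the same way under $\nu$ and $\pi$, so the chain rule gives

$$J\le CN^{\delta/10}\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_i|x_{-i})\,\|\,\pi(x_i|x_{-i})\big).$$

On $\mathcal W$, the local field of $\pi$ is $h_i=\partial_iG_0+O(1)$. When $|\partial_iG_0|\le\Lambda$, use the two-point logarithmic Sobolev inequality $\operatorname{Ent}f^2\le(2+2|h_i|)\operatorname{Var}f$ [22]. Otherwise, bound the relative entropy by $2|h_i|+1$. This yields

$$J\le CN^{\delta/10}\big(\Lambda\,\mathcal E(f)+\nu[Q]/\Lambda\big).$$

The entropy inequality, Lemma 4, (8) and (9) give $\nu[Q]\le C(1+\mathrm{KL}(\nu\|\pi_0))\le CJ$. As $\Lambda\gg N^{\delta/10}$, this term can be absorbed, and $J\le CN^{\delta/4}\mathcal E(f)$. ∎

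**Lemma 6.** *Uniformly in its starting point, the heat-bath dynamics of $e^G$ leaves $\mathcal W$ before time $N^{\delta/3}$ with probability tending to one.*

*Proof.* Let $P_t$ be the semigroup killed outside $\mathcal W$, and let $\lambda=CN^{\delta/4}$ be the constant of Lemma 5. For $f_t=P_tf\ge0$ and $r=r(t)>1$, Gross's computation and the Stroock-Varopoulos inequality [22] give, in $L^r(\pi^G)$,

$$\frac d{dt}\log\|f_t\|_r\le\frac{\lambda|r'|-4(r-1)}{r^2}\,\frac{\mathcal E(f_t^{r/2})}{\|f_t\|_r^r}.$$

The norm is therefore nonincreasing whenever $|r'|\le4(r-1)/\lambda$, with either sign of $r'$.

Raise $r$ from $1+1/N$ to $2$, which takes time $\frac\lambda4\log N$. Hold it at $2$ for a time $t$, during which Lemma 5 makes the norm decay by $e^{-t/\lambda}$. Then lower it back to $1+1/N$.

On $\mathcal W$, we have $e^{-CN}\le\pi^G\le e^{CN}$, so the norms with exponents $1$ and $1+1/N$ are equivalent up to a constant. Taking $f=1_x/\pi^G(x)$ shows that the survival probability at time $\frac\lambda2\log N+t$ is at most $Ce^{-t/\lambda}$. ∎

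## F Proof of Theorem 2

**Exact retrieval for even $p$.** Consider the dynamics of $e^G$ after it leaves $\mathcal W$. By symmetry, suppose $S\ge S_1$.

While $S\ge2S_1/3$, the mean field $\partial_i\mathbb EG$ is at least $B_0-o(1)$. By Lemma 1, if $B_0$ is large, at most $N/100$ sites have $|\partial_iG_0|>B_0/2$, and every other site is resampled to $+1$ with probability at least $0.99$. Spins then flip down at total rate at most $N/50$. While $q\le3/4$, they flip up at total rate at least $N/10$. By comparison with a biased walk, $q$ reaches $3/4$ in time $O(1)$ and stays above $1/2$ for an exponentially long time.

For $q\ge1/2$, the mean field is at least $c\sqrt{M/N}\ge cN^{\delta/2}$. Let $d$ be the number of wrong spins. The Hessian bound of Lemma 1 extends to the multilinear extension of $G_0$, so

$$|\nabla G_0(x)-\nabla G_0(\mathbf1)|^2\le Cd .$$

All but $CdN^{-\delta}\le d/4$ sites thus have a total field of at least $c'N^{\delta/2}$. The drift of $d$ is at most $-3d/4+Ne^{-c'N^{\delta/2}}$. After a further time $2\log N$, we have $d=0$ with probability tending to one. At $x=\mathbf1$, the total flip rate is at most $Ne^{-c'N^{\delta/2}}$.

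**Removing the truncation.** The true and truncated rates agree whenever $\max_a|u_a|\le L-1$. We show that this holds along the truncated path up to time $N^{\delta/2}$.

Compare that path with the one obtained by deleting example $a$ from $G$. The logarithms of their rates differ by at most $C\varepsilon L^p/\sqrt N$. By Girsanov's formula, the likelihood ratio of the two paths has second moment at most

$$\exp\big(CN^{\delta/2}\varepsilon^2L^{2p}\big)\le2 .$$

The second path is independent of $\sigma^a$ and visits $O(N^2)$ patterns in expectation. By (A1), each has $|u_a|>L-1$ with probability at most $2e^{-cL^2}$. Cauchy-Schwarz and a union bound over $a$ prove the claim.

The same argument applies when the initial law is proportional to $e^G1_{|S|\le L}$, since deleting one example changes this law by a factor of at most $2$. At time zero, it shows that this law gives $\mathcal N$ probability $1-o(1)$. Its conditioning on $\mathcal N$ is the paramagnetic state. With Lemma 6, this proves part 1.

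**Stability for $\gamma<0$.** The hypothesis on $M$ gives $m(S)=o(1)$ for $|S|\le L$. Hence $-\beta H=F+o(1)$ on $\mathcal N$. Let $\partial\mathcal N$ be the set of $x\in\mathcal N$ with $|S|\ge L-1$ or $\max_a|u_a|\ge L-1$.

Use (6), the inequality $\gamma<0$, and (A1) under the tilted law of Lemma 4. They give

$$\mathbb E\sum_{\partial\mathcal N}e^F+\mathbb E\sum_{\mathcal N^c}e^{F-\kappa S^2/2}\le e^{-cL^2}\,\mathbb Ee^{U(0)} .$$

By Markov's inequality and Lemma 3, with probability tending to one, $\sum_{\mathcal N}e^F\ge e^{U(0)}/2$ and the paramagnetic state gives $\partial\mathcal N$ mass at most $e^{-c'L^2}$.

This state is stationary for the dynamics in which exits from $\mathcal N$ are rejected. An exit is therefore attempted before time $t$ with probability at most $Nte^{-c'L^2}$, which proves part 2. ∎
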